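# One Dominated Player Makes Team Competitions PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the team competitions of Jin, Tang and Chen. In each of $T$ rounds, two teams simultaneously send out a player who has not played before. If each team has exactly $T$ players, uniformly random play is optimal.

We show that one additional player can make the competition intractable. Under majority rule, computing the value to within a fixed inverse polynomial in $T$ is PSPACE-complete, even if the only redundant player is *dominated*, that is, loses to every opponent. The amount that this player adds to the value is PSPACE-hard to approximate within a factor $T^\gamma$, for a constant $\gamma>0$. When teams maximize their expected number of wins, such a player is known to be useless. We show that both hardness results return once it has a small chance against one opponent.

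Finally, for expected wins and teams of unrestricted size, it is PSPACE-hard to decide whether a dominated player can be abandoned with no loss.

## 1 Introduction

We consider the competitions introduced by Jin, Tang and Chen [5]. Two teams play $T$ rounds. In every round the captains simultaneously name a player who has not yet played, and the two players meet in a match whose odds are given by a known matrix. A team cares either about its number of wins or about winning a majority of the matches.

If both teams have exactly $T$ players, each captain can simply choose uniformly at random, whatever the matrix is. Matters change when a team has more than $T$ players, so that some are *redundant*. Jin, Tang and Chen discovered that a redundant player can help even if it loses to every opponent. They asked when such a player can be abandoned and how much it can be worth. Their general algorithm has exponentially many states. This leads to two questions.

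1. How many redundant players does it take to make a competition hard to solve?
2. Is there an efficient test for whether a dominated player can be abandoned?

One might expect a single redundant player, especially a hopeless one, to call only for an easily computed correction to random play. We show that the answer to the first question is *one*. The answer to the second is *no*, unless $\mathrm{P}=\mathrm{PSPACE}$.

### 1.1 Our contributions

We first consider majority rule. Team 2 has $T$ players, and Team 1 has $T$ players plus a dominated one. We prove that approximating the value within $T^{-53}$ is PSPACE-complete. Approximating the dominated player's contribution within a factor $T^\gamma$ is PSPACE-hard (Theorem 1).

Next we consider the expected number of wins. A dominated player is then useless against a team of $T$ players [5]. We prove that both hardness results hold as soon as the extra player can beat a single opponent with small probability (Theorem 2). In both settings, Team 2 need not have a $T^{-53}$-optimal strategy described by a polynomial-size circuit, unless $\mathrm{PSPACE}=\mathrm{MA}$ (Corollary 1).

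Finally, we address Question 1 of [5], on when the weakest player can be abandoned. For expected wins and teams of unrestricted size, deciding this is PSPACE-hard, even if that player is dominated (Theorem 3).

The main idea is as follows. Without redundant players, Team 2 may tilt the uniform distribution, at no cost, in any direction orthogonal to the rows of the matrix. We choose the matrix so that these tilts are the moves of a hard solitaire game. Without the extra player, nothing depends on how well the solitaire is played. With it, Team 1 profits in one particular ending, which Team 2 avoids by winning the solitaire.

The additive gaps in our instances are very small, and we have not optimized the exponents. We make no claim about constant additive error.

### 1.2 Motivations

Sequential line-up choice occurs in team sports and in card games, and a short bench is the natural first case to examine. The results of [5] give simple equilibria when there is no bench or when strengths are transitive. It is natural to try next to treat any fixed number of redundant players. Our results show that this approach cannot yield an efficient exact algorithm even for one, unless $\mathrm{P}=\mathrm{PSPACE}$.

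### 1.3 Related works

The closest work is [5]. Our Example 1 adapts its use of a dominated player to wait for information. Hamilton and Romano [3] studied random line-ups submitted in advance, and Konishi, Pan and Simeonov [6] compared one-shot and sequential line-up choice. Tang, Shoham and Lin [11] designed competition rules. Aziz, Gan, Lisowski and Pourmiri [1] gave algorithms for replying to a fixed, known line-up. Spiro, Surya and Zeng [10] and Janson [4] analysed repeated games in which one side has a limited stock of each action.

Stochastic satisfiability is due to Papadimitriou [8]. We use its gap version, proved by Condon, Feigenbaum, Lund and Shor [2]. Encoding it in a one-player problem with exhaustible resources is an established technique; see, for example, [9]. The principle that a small perturbation of a zero-sum game is decided on the optimal strategy sets of the original game goes back to Mills [7]. Our contribution is to place a hard problem inside the optimal strategy sets of a competition without redundant players, and to expose it with one dominated player.

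## 2 The model

Team 1 has players $A_1,\dots,A_m$ and Team 2 has players $B_1,\dots,B_n$, where $m,n\ge T$. Player $A_i$ beats $B_j$ with a given rational probability $P_{ij}$. Past selections and results are public. The game is zero-sum. If Team 1 wins $t$ matches, its utility is one of
$$U_E(t)=t-T/2,\qquad U_M(t)=\operatorname{sign}(t-T/2).$$
A player of Team 1 is *dominated* if its row is zero. Let $V(T,P,U)$ be the value, and let $P^*$ be $P$ without its last row. The *gain* from $A_m$ is
$$V(T,P,U)-V(T,P^*,U).$$

We use the following result [5, Theorem 1 and Lemma 2]. If $m=n=T$, uniformly random play is optimal for both teams, and the value is the expected utility of a uniformly random perfect matching.

### 2.1 Example: a useful dominated player

**Example 1.** Two rounds remain, and Team 1 needs one win. Team 2 has players $z,g$. Against them, the three players of Team 1 have rows
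$$(\eta,0),\qquad(0,\sigma),\qquad(0,0),\qquad\text{where }0<\eta<\sigma<1.$$
Put $b=\eta+\sigma-\eta\sigma$. Without the dominated player, Team 1 succeeds with probability $b/2$.

Now let Team 1 start with the dominated player with probability $x=b/(\sigma(2-\eta))\le1$, and otherwise with the second player. In the last round it uses its best reply. It succeeds with probability $x\sigma$ if Team 2 starts with $z$, and with probability $x\eta+(1-x)b$ if Team 2 starts with $g$. Both numbers equal
$$\frac b{2-\eta}\ \ge\ \frac b2+\frac{\sigma\eta}4 .$$

### 2.2 Computing the value

By *approximating the value within $\varepsilon$* we mean deciding, for a given $t$, whether $V\ge t+\varepsilon$ or $V\le t-\varepsilon$, given that one of these holds. For inverse-polynomial $\varepsilon$, this problem is in PSPACE. Perform backward induction depth first, solve each matrix game by linear programming, and round to polynomially many bits. The depth is $T$, and the rounding errors of the levels simply add.

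### 2.3 Deviating from uniformly random play

Let $m=T+1$ and $n=T$. Call $A_{T+1}$ the *spare*, and call its teammates *regular*. Let $X$ be the set of unused regular players and $Y$ the set of unused players of Team 2. Until the spare plays, these sets have a common size $r$.

Write the mixed action of Team 2 as $q=u+d$, where $u$ is uniform on $Y$ and both vectors vanish outside $Y$. We call $d$ the *tilt*. For a matrix $C$ with rows $C_i$, put
$$\varphi_C(X,Y)=\frac1r\sum_{i\in X,\,j\in Y}C_{ij}.$$
This is the expected sum of $C$ over a uniformly random matching of $X$ with $Y$.

**Lemma 1.** *Suppose that the spare is unused.*

1. *If $r\ge2$ and Team 1 selects $i\in X$, then*
$$\mathbb E_{j\sim q}\big[C_{ij}+\varphi_C(X-i,Y-j)\big]-\varphi_C(X,Y)=\frac r{r-1}\Big(\langle C_i,d\rangle-\frac1r\sum_{i'\in X}\langle C_{i'},d\rangle\Big).$$
2. *Suppose that Team 1 selects the spare, and that the present and all later tilts are orthogonal to every regular row of $C$. Let $i^\circ$ be the regular player who never plays, and $j^\circ$ the last player of Team 2. The expected sum of $C$ over the remaining matches of regular players is $\varphi_C(X,Y)-\mathbb E\,C_{i^\circ j^\circ}$.*

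*Proof.* For (1), substitute
$$(r-1)\varphi_C(X-i,Y-j)=r\varphi_C(X,Y)-\sum_{j'\in Y}C_{ij'}-\sum_{i'\in X}C_{i'j}+C_{ij}$$
and average against $u+d$.

For (2), let $\mu_i(t)$ be the average of $C_i$ over the opponents available in round $t$. By orthogonality, $\langle C_i,q\rangle=\mu_i(t)$. Hence $\mu_i$ is a martingale, and selecting $i$ in round $t$ contributes $\mu_i(t)$ in conditional expectation. Stop $\mu_i$ in the round in which $i$ plays, or in round $T$ if it never does. By optional stopping, the stopped values for $i\in X$ have expected sum $\varphi_C(X,Y)$. The stopped value for $i^\circ$ is $C_{i^\circ j^\circ}$. ∎

## 3 A solitaire game

A *stochastic formula* is a 3-CNF formula whose variables are assigned in a fixed order. Each *existential* variable is chosen by a strategy that sees the earlier values. Each *random* variable is set by a fair coin. We use the hardness of MAX-SSAT in the following form.

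**Theorem A** (Condon, Feigenbaum, Lund and Shor [2]). *There is a constant $c>0$ for which it is PSPACE-hard to distinguish the following two cases.*

- *Yes: some strategy satisfies all clauses for every outcome of the coins.*
- *No: every strategy leaves at least a fraction $c$ of the clauses unsatisfied in expectation.*

Fix such a formula, with $k$ clauses of exactly three literals each, repetitions allowed. We may assume that every variable occurs and that $k$ is sufficiently large. All constants in asymptotic notation are absolute.

### 3.1 The rules

There is a *token* for each literal and for each clause. Each *move* $a$ has a weight $w_a$, and is legal when all the tokens it *needs* are present.

- A variable move needs both literal tokens of its variable, both tokens of every later variable, and all clause tokens. An existential variable has two moves, one removing each of its tokens. A random variable has one move, which removes one of its two tokens uniformly at random. The weight is the number of occurrences of the variable.
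- For each clause and each literal in it, there is a clause move. It needs the tokens of that clause and that literal, and it removes the clause token. Its weight is 1.

There are at most $7k$ tokens and $9k$ moves. A play has at most $4k$ moves, and its total weight is at most $4k$.

There is also a *target* $z$. Put $\theta=k/(k+\lceil\ln k\rceil)$. When move $a$ is made, it hits the target with probability $1-\theta^{w_a}$, and the game is won. Otherwise it removes a token as described. The player may stop at any time.

Let $F(I)$ be the least probability of never hitting the target, starting from the token set $I$. Removing tokens cannot decrease $F(I)$, since a strategy for a smaller set is legal for a larger one. Write $F$ for this probability at the full token set, and put $f=\theta^{4k}$.

**Lemma 2.** *We always have $F\ge f\ge k^{-5}$. In the Yes case $F=f$. In the No case $F\ge k^{c/2}f$.*

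*Proof.* Run a strategy as if the target were never hit, and let $w$ be its total weight. Its failure probability is $\mathbb E\,\theta^w$. We have $w\le4k$ and $1/(ek)\le\theta^k\le k^{-1/2}$, which gives the first assertion.

In the Yes case, process the variables in order, always leaving the token of the true literal. Then make one move for each clause. This gives $w=4k$.

Now take any strategy in the No case. Its variable moves come in increasing order, before all clause moves. After each variable move, declare the remaining literal true. When a variable is skipped, assign it arbitrarily if it is existential, and by a fresh coin if it is random. This defines a randomized strategy for the formula.

Suppose that the skipped variables have $\ell$ occurrences in total. The variable moves have total weight $3k-\ell$. The number of clause moves is at most $\ell$ plus the number of satisfied clauses. Hence $\mathbb Ew\le(4-c)k$, and Jensen's inequality gives $\mathbb E\,\theta^w\ge\theta^{(4-c)k}\ge k^{c/2}f$. ∎

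### 3.2 Moves as mixed actions

Add a *ticket* $t_a$ for each move $a$. The target, the tokens and the tickets are called *cards*. They will be players of one team. Put $\rho=k^{-8}$, and define a nonnegative vector $v_a$ on the cards by
$$v_a(z)=1-\theta^{w_a},\qquad v_a(t_a)=\rho,$$
$$v_a(i)=\theta^{w_a}\Pr[a\text{ removes }i\mid\text{no hit}]+\rho\,\mathbf 1[a\text{ needs }i]\quad\text{for each token }i.$$
Its other entries are zero. Thus $v_a$ is the outcome distribution of move $a$, plus terms of total mass $O(k^{-7})$.

Let $e_x$ denote a unit vector. For each $i$ that is a token or the target, define the *test vector*
$$h_i=e_i-\rho^{-1}\sum_a v_a(i)\,e_{t_a}.$$
Then $\langle h_i,v_a\rangle=0$ for every $a$. The entries of $h_i$ lie in $[-2/\rho,1]$, and $\|h_i\|_1\le19k^9$. Test vectors vanish on players that are not cards.

For any set $Z$ of players, put $F(Z)=0$ if $z\notin Z$. Otherwise let $F(Z)$ be the failure probability for the tokens in $Z$. The next lemma says that passing the tests amounts to following the rules.

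**Lemma 3.** *If $q$ is a distribution on $Z$ with $|\langle h_i,q\rangle|\le\delta$ for all $i$, then*
$$\sum_x q_xF(Z-x)\ge F(Z)-k^{10}\delta .$$

*Proof.* We may assume that $z\in Z$. Put $\lambda_a=q(t_a)/\rho\ge0$. For a token or target $i$, the number $q_i$ is within $\delta$ of $\sum_a\lambda_av_a(i)$.

Put $\Delta_x=F(Z-x)-F(Z)$. We have $\Delta_z=-F(Z)$. For tokens, $0\le\Delta_x\le1$, and for all other players $\Delta_x=0$. If $a$ is legal, then $\langle v_a,\Delta\rangle\ge0$: the outcome distribution contributes a nonnegative amount by the optimality of $F$, and so do the $\rho$-terms.

If $a$ is illegal, it needs a missing token $i$. Then $q_i=0$ and $v_a(i)\ge\rho$, so $\lambda_a\le\delta/\rho$. Also $\langle v_a,\Delta\rangle\ge-1$. Therefore
$$\langle q,\Delta\rangle\ge-(7k+1)\delta-9k\delta/\rho\ge-k^{10}\delta.\qquad∎$$

## 4 One redundant player

**Theorem 1.** *There is a constant $\gamma>0$ such that the following holds for competitions with $U=U_M$, $m=T+1$, $n=T$ and $A_{T+1}$ dominated.*

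1. *Approximating the value within $T^{-53}$ is PSPACE-complete.*
2. *Approximating the gain from $A_{T+1}$ within a factor $T^\gamma$ is PSPACE-hard.*

**Theorem 2.** *Both statements also hold for $U=U_E$, $m=T+1$ and $n=T$, when the row of $A_{T+1}$ has a single nonzero entry, equal to $T^{-51}$.*

The nonzero entry in Theorem 2 is necessary, since otherwise the gain is zero [5, Theorem 3]. We prove both theorems by constructing competitions in which the gain is $\Theta(FT^{-52})$.

### 4.1 The construction

Put
$$N=k^{40},\quad T=4N+1,\quad M=k^{27},\quad T_0=k^{14},\quad\sigma=T^{-20},\quad\eta=T^{-30}.$$
Team 2 consists of the cards, a *partner* $g$, a set of $M$ *sensors*, and enough *fillers* to make $T$ players. The regular players of Team 1 and their winning probabilities are as follows.

| Player | Number | Against $x\ne g$ | Against $g$ |
|---|---|---|---|
| star | $2N$ | $1$ | $1$ |
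| watcher of sensor $s$ | $N/M$ for each $s$ | $\eta\,(1-e_z(x)+4Te_s(x))$ | $\sigma$ |
| inspector of $h_i$ | one for each $i$ | $\eta\,(1+\rho h_i(x)/4)$ | $0$ |
| plain player | the rest | $\eta$ | $0$ |

Under $U_M$ the spare is dominated. Under $U_E$ it beats $z$ with probability $T^{-51}$ and loses to everyone else.

The inspectors enforce the rules of the solitaire. The watchers impose a deadline: once a sensor has played, Team 2 can no longer tilt towards $z$. If $z$ and $g$ are left at the end against a plain player and a watcher, we reach Example 1. We will also use the following fact:
$$\text{every regular player beats every }x\notin\{z,g\}\text{ with probability at least }\eta/2.\tag{1}$$

Let $Q$ be $P$ with the rows of the stars and the spare set to zero. For a complete sequence of matches, let $Q_t$ be the entry of $Q$ for round $t$, and let $G$ be the entry for the match involving $g$. Put
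$$S=\sum_tQ_t,\qquad R=1-\prod_t(1-Q_t).$$
Since $G\le T^{-20}$ and $S-G\le5T^2\eta=5T^{-28}$, we have
$$R=G+(1-G)(S-G)+O(T^{-56}),\qquad 0\le S-R=O(T^{-48}).\tag{2}$$

Call a win by a non-star player of Team 1 an *upset*. Under $U_M$, Team 1 needs an upset, and one suffices if all its stars play. On histories without upsets, the results are determined by the selections. Restricting both strategies to these histories gives a game of selections alone, in which $\mathbb ER$ equals the original probability of an upset. For $U_M$ we work in this game. Thus $\mathbb ER$ is an upper bound on Team 1's winning probability, with equality if it always uses all its stars.

At a history where the spare is unused, let $\Phi_S$ and $\Phi_R$ be the expectations of $S$ and $R$ when $X$ is matched with $Y$ uniformly at random. Suppose that Team 1 selects a regular player and that either team selects uniformly. Then both quantities are unchanged in expectation.

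Write $\Phi_S^0$ and $\Phi_R^0$ for their initial values. Under optimal play without the spare, Team 1 has $2N+\Phi_S^0$ expected wins, and it wins a majority with probability $\Phi_R^0$.

### 4.2 Team 2 can limit the gain

**Lemma 4.** *Under either utility, the gain is $O(FT^{-52})$.*

*Proof.* Extend $v_a$ to all of Team 2 as follows. Give each sensor the entry $v_a(z)/(4T)$, and give $g$ the entry zero. Give the unused fillers equal negative entries, so that the total is zero.

Team 2 begins with an *opening*, in which it follows an optimal solitaire strategy. When its next move is $a$, it uses the tilt $d=v_a/4$. It implements this mixed action as a lottery with three branches.

- With probability $1/4$ it makes move $a$, selecting the target if it is hit and the removed token otherwise.
- With probability $O(k^{-7}+M/T)=O(k^{-7})$ it selects a non-filler for some other reason. We call this an *accident*.
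- Otherwise it selects a filler.

The opening ends when the solitaire ends, when an accident occurs, or after $T_0$ rounds. From then on Team 2 selects uniformly. During the opening, every player with a positive entry in $v_a$ is unused, and most of $Y$ consists of fillers. So $u+d$ is a distribution on $Y$. We may reveal past lottery outcomes to Team 1, since this only helps it.

The definitions of $v_a$ and $h_i$ show that every tilt satisfies
$$d_g=0,\qquad\langle P_i,d\rangle=\langle Q_i,d\rangle=0\quad\text{for every regular }i.\tag{3}$$
The opening has expected length at most $16k$. An accident or a timeout therefore has probability $O(k^{-6})$. Hence $z$ survives the opening with probability at most $F+O(k^{-6})\le2F$, and
$$\Pr[z\text{ is among the last two}]=O(F/T),\qquad\Pr[z,g\text{ are the last two}]=O(F/T^2).\tag{4}$$

*Expected wins.* By (3) and Lemma 1(1), $\Phi_S$ is a martingale until the spare is selected. If it is selected, Lemma 1(2) with $C=P$ shows that the conditional expectation of the sum of $P$ over all matches is
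$$2N+\Phi_S+T^{-51}q_z-\mathbb E\,P_{i^\circ j^\circ}.$$
If $Y\not\subseteq\{z,g\}$, then $j^\circ\notin\{z,g\}$ with probability at least $1/3$. By (1), the subtracted term is at least $\eta/6>T^{-51}$. So the spare brings a profit only if $z\in Y\subseteq\{z,g\}$, and the profit is then at most $T^{-51}$. By (4), the gain is $O(FT^{-52})$.

*Majority rule.* We first bound the drift of $\Phi_R$. Fix Team 1's selection of a regular player, and suppose that Team 2 selects $j\ne g$. Consider the expectation of $G+(1-G)(S-G)$ under a uniform completion of the matching. It is an affine function of column $j$ of $Q$, with coefficients independent of $j$.

Indeed, the law of $G$ does not depend on $j$. By symmetry, every player of $Y\setminus\{j,g\}$ contributes the same linear function of its own column. These contributions add up to a fixed total minus that function of column $j$.

By (3), tilting does not change the average of an affine function of the columns. Uniform selection preserves $\Phi_R$ in expectation. So (2) shows that the drift is $O(T^{-56})$ per round, and $O(T^{-55})$ in total.

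The spare and the stars have the same row in $Q$, and Team 2's strategy ignores Team 1's selections. In bounding $\mathbb ER$, we may therefore assume that the spare is selected only after all the stars. By then the opening is over. Consider the conditional expectation of $R$ when the spare is selected.

- If $|Y|=1$, it is at most $\Phi_R$.
- If $Y\not\subseteq\{z,g\}$, Lemma 1(2) and (1) bound it by $\Phi_S-\eta/6$. By (2), this is less than $\Phi_R$.
- If $Y=\{z,g\}$, Lemma 1(2) bounds the chance of an upset in the last two rounds by $\varphi_Q(X,Y)$. Entries of $Q$ in these two columns are at most $2\eta$ and $\sigma$. So this bound exceeds the chance under a uniform matching by at most $2\sigma\eta$. The conditional expectation is at most $\Phi_R+2T^{-50}$.

By (4), $\mathbb ER\le\Phi_R^0+O(T^{-55})+O(FT^{-52})$. Since $F\ge k^{-5}\ge T^{-1/8}$, the lemma follows. ∎

### 4.3 Team 1 can secure the gain

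Call a mixed action of Team 2 *careful* if
$$|\langle Q_i-Q_{i'},d\rangle|\le T^{-45}\quad\text{for all }i,i'\in X.$$
The uniform action is careful. We first show that careful play cannot avoid the endings in which the spare is useful.

**Lemma 5.** *Suppose that Team 1 plays its regular players in uniformly random order, and that Team 2 is always careful.*

1. *With probability $\Omega(F/T^2)$, the last two rounds feature a plain player and a watcher against $z$ and $g$.*
2. *With probability $\Omega(F/T)$, the last match is between a watcher and $z$.*

*Proof.* Call Team 1's order *good* if it has the following three properties.

- No inspector plays in the first $T_0$ rounds.
- Every sensor has a watcher who plays after round $2N$.
- The last three players are a star, a plain player and a watcher, in this order.

The first property fails with probability $O(kT_0/T)=o(1)$. The second fails with probability at most $M2^{-N/M}=o(1)$. The third holds with probability $1/32+o(1)$. So it suffices to prove the bounds conditional on a fixed good order. Under this conditioning, Team 2 still selects according to its mixed actions. Let $s^*$ be the sensor of the last watcher.

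While $r\ge3$, a star is unused, so $|\langle Q_i,d\rangle|\le T^{-45}$ for all $i\in X$. The unused plain player gives $|d_g|\le T^{-15}$. Substituting this into the other rows, and using $\sigma/\eta=T^{10}$, we obtain
$$|\langle h_i,d\rangle|\le T^{-14}\quad\text{if the inspector of }h_i\text{ is unused},\tag{5}$$
$$|d_z-4Td_s|\le2T^{-5}\quad\text{if a watcher of }s\text{ is unused}.\tag{6}$$

*The first $T_0$ rounds.* By (5),
$$|\langle h_i,q\rangle|\le 2\|h_i\|_1/T+T^{-14}\le k^{10}/T.$$
Lemma 3 shows that $F(Y)$ decreases by at most $k^{20}/T$ per round in expectation. Since $F(Y)\le\mathbf 1[z\in Y]$, the target survives these rounds with probability at least $F-k^{-6}$.

The partner plays in these rounds with probability $O(T_0/T)=O(k^{-26})$. By (6), each unused sensor is selected with probability at least $1/(2T)$ per round. So all sensors survive with probability at most $\exp(-MT_0/(2T))=e^{-\Omega(k)}$.

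Hence, with probability at least $F/2$, both $z$ and $g$ are unused after round $T_0$ and some sensor $s$ has played. Condition on such a history.

*The later rounds.* Through round $2N$, a watcher of $s$ is unused and $d_s=0$. Then (6) gives $|d_z|\le2T^{-5}$, and applying (6) to $s^*$ gives $|d_{s^*}|\le T^{-5}$. If $s^*$ has played by round $2N$, the last watcher keeps the bound on $d_z$ in force as long as $r\ge3$.

In all these rounds, each unused member of $\{z,g,s^*\}$ is selected with probability $1/r+O(T^{-5})$. We can therefore couple their selections with those of a uniformly random order, with total failure probability $O(T^{-4})$. Under a uniformly random order:

- with probability $\Omega(T^{-2})$, the sensor $s^*$ has played by round $2N$ and the last two players are $z,g$;
- with probability $\Omega(T^{-1})$, the sensor $s^*$ has played by round $2N$ and the last two players include $z$ but not $g$.

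The first event proves statement 1. In the second event, the last two players are $z$ and some $y\notin\{g,s^*\}$. The two remaining rows agree at $y$ and differ by $\eta$ at $z$. Careful play gives $|d_z|\le T^{-15}$, so $z$ plays last with probability at least $1/3$. This proves statement 2. ∎

**Lemma 6.** *Under either utility, Team 1 has a reply to every behavioral strategy of Team 2 with expected utility at least $V(T,P^*,U)+\Omega(FT^{-52})$.*

*Proof.* Let $\alpha$ be the probability that Team 2 ever uses an action that is not careful, when Team 1 plays its regular players uniformly.

*Case 1: $\alpha\ge T^{-3}$.* Team 1 plays its regular players uniformly, except in the first round in which Team 2's action is not careful. There it selects the player $i\in X$ maximizing $\langle Q_i,d\rangle$. This maximum exceeds the average over $X$ by at least $T^{-46}$.

By Lemma 1(1), $\Phi_S$ increases by at least $T^{-46}$ in expectation in that round. By (2), $\Phi_R$ increases by at least $T^{-46}/2$. Both have zero drift in all other rounds. The profit is $\Omega(T^{-49})$, which is more than required.

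*Case 2: $\alpha<T^{-3}$.* Replacing every action that is not careful by the uniform action changes the play with probability less than $T^{-3}=o(F/T^2)$. So both conclusions of Lemma 5 hold for the original strategy. Team 1 plays its regular players uniformly, with one exception.

Under $U_M$, if the position of Lemma 5(1) arises, it follows Example 1. The product of $1-Q_t$ over the earlier rounds is at least $1/2$. So the conditional expectation of $R$ rises by at least $\sigma\eta/8=T^{-50}/8$.

Under $U_E$, if a watcher is about to meet $z$ in the last round, Team 1 selects the spare instead. This adds $T^{-51}$ expected wins.

In either case the profit is $\Omega(FT^{-52})$. All these replies use every star, so under $U_M$ the bounds on $\mathbb ER$ are bounds on the winning probability. ∎

### 4.4 Values and strategies

*Proof of Theorems 1 and 2.* The construction takes polynomial time. By Lemmas 4 and 6, the gain is $\Theta(FT^{-52})$. By Lemma 2, it is $O(fT^{-52})$ in the Yes case and $\Omega(k^{c/2}fT^{-52})$ in the No case. Since $T\le5k^{40}$, statement 2 follows with $\gamma=c/200$.

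For statement 1, note that $fT^{-52}\ge T^{-52-1/8}$. So it suffices to compute $V(T,P^*,U)$ within $O(T^{-56})$. Under $U_E$ it is $T^{-1}\sum_{i,j}P^*_{ij}-T/2$. Under $U_M$ it is $2\Phi_R^0-1$. By (2), we may replace $\Phi_R^0$ by the expectation of $G+(1-G)(S-G)$ under a uniform matching. Each term of this expression involves at most two matches, so the expectation can be computed in polynomial time. Membership in PSPACE was shown in Subsection 2.2. ∎

Say that a circuit *describes* a behavioral strategy if it maps each history to the vector of selection probabilities.

**Corollary 1.** *Suppose that, in all competitions of Theorem 1, Team 2 has a $T^{-53}$-optimal strategy described by a circuit of polynomial size. Then $\mathrm{PSPACE}=\mathrm{MA}$. The same holds for the competitions of Theorem 2.*

*Proof.* The prover sends a circuit, and invalid outputs are read as the uniform action. Both replies in Lemma 6 can be simulated in polynomial time from this circuit. The verifier estimates their expected utilities within $T^{-53}$ by sampling. In the Yes case, some circuit holds both replies to $V(T,P^*,U)+O(fT^{-52})$. In the No case, every circuit concedes $V(T,P^*,U)+\Omega(k^{c/2}fT^{-52})$ to one of them. ∎

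## 5 When can a dominated player be abandoned?

In the previous section the gain is always positive. We now show that, with larger teams, it is also hard to decide whether the gain is exactly zero.

**Theorem 3.** *For $U=U_E$ and teams of unrestricted size, it is PSPACE-hard to decide whether $V(T,P,U)=V(T,P^*,U)$, even if $A_m$ is dominated.*

We allow real matrix entries and let Team 1 maximize their expected sum over the matches. One player $D$ will have a constant row, smaller than every other entry. An increasing affine map then turns the entries into probabilities and makes $D$ dominated.

Now let $T=k^8$. Team 1 has the cards, a *key*, $T$ *idle* players, and $D$. All these players except $D$ are called *ordinary*. Put $W=1-F$ and $\tau=1-2f$. By Lemma 2,
$$W=\tau+f\ \text{ in the Yes case},\qquad W\le\tau-f\ \text{ in the No case}.$$
We write $\approx$ for equality up to $O(k^{-6})$, which is $o(f)$.

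### 5.1 The basic game

The *basic columns* are the vectors $e_z\pm k^{10}h_i$ and $k^8e_{\rm key}$, indexed by the ordinary players. In the *basic game*, Team 1 has only ordinary players, and Team 2 may use each basic column any number of times. A mixed action $p$ guarantees
$$\psi(p)=\min\Big\{p_z-k^{10}\max_i|\langle h_i,p\rangle|,\ \ k^8p_{\rm key}\Big\}$$
in its round. By backward induction, the value is the largest expected sum of $\psi$ that Team 1 can achieve.

For a set $Z$ of unused players, put $\Psi(Z)=1-F(Z)$ if $Z$ contains both $z$ and the key. Otherwise put $\Psi(Z)=0$.

**Lemma 7.** *Every distribution $p$ on $Z$ satisfies*
$$\max\{\psi(p),0\}+\sum_xp_x\Psi(Z-x)\le(1-p_{\rm key})\Psi(Z).\tag{7}$$
*The value of the basic game at $Z$ lies in $[0,\Psi(Z)]$. It is $\approx W$ if the key and all cards are unused and at least $T-2$ rounds remain.*

*Proof.* If $z$ or the key is missing, then $\psi(p)\le0$ and (7) is immediate. Otherwise, the inequality with $\psi(p)$ in place of the maximum follows from Lemma 3. The inequality with $0$ follows because $\Psi$ is monotone and $\Psi(Z-\mathrm{key})=0$. Induction now bounds the value by $\Psi(Z)$, and idle play guarantees zero.

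For the last assertion, follow an optimal solitaire strategy. For move $a$, use $v_a/2+k^{-8}e_{\rm key}$, with $v_a$ as in Subsection 3.2, and put the remaining mass on an idle player. Then $\psi(p)=p_z$. Each round makes the move with probability $1/2$ and has an accident with probability $O(k^{-7})$. After an accident or the end of the solitaire, play idle players. The expected length is at most $8k$, so an accident or running out of rounds has probability $O(k^{-6})$. The expected sum of $p_z$ is therefore at least $1-F-O(k^{-6})$. ∎

### 5.2 A bonus for an intact team

Let $\pi$ be the distribution that gives $1/2$ to the key, $k^{-30}$ to each card, and equal shares of the rest to the idle players. Put $H=k^{20}$. Team 2 has the following players.

- For every basic column $b$ and every ordinary player $x$, it has $T$ copies of the column $b+(H/\pi_x)e_x$.
- It has one *blocker*, whose entry is $H/2$ against every ordinary player.

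The row of $D$ is constantly $-(H-\tau)/2$. Entries of basic columns have absolute value at most $k^{19}$, so this is the smallest entry.

Team 1 can earn a large bonus while all its ordinary players are unused, but doing so puts the key at risk. The player $D$ lets it postpone this decision by one round.

*Proof of Theorem 3.* Suppose that an ordinary player $x$ has played. Team 2 can then use the columns indexed by $x$, which act as basic columns. Each of its other columns is entrywise at least some basic column. Against basic columns, an idle player is better than $D$ and is always available. So the continuation value is exactly that of the basic game, whether or not $D$ is available.

Next suppose that all ordinary players are unused, that $D$ is unavailable, and that $T$ or $T-1$ rounds remain. For a mixed action $p$, put
$$y=\min_xp_x/\pi_x\le\min\{1,2p_{\rm key}\}.$$
Team 2's best column other than the blocker concedes $\psi(p)+Hy$ in this round. By (7), the total payoff against it is at most $Hy+(1-y/2)W$. Against the blocker, the total is at most $H/2+(1-y/2)W$.

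For any $y\in[0,1]$, Team 1 can use $\pi$ with probability $y$ and an idle player otherwise. By Lemma 7, this attains both bounds up to $O(k^{-6})$. Maximizing over $y$, we find that the value is approximately
$$V_0=\frac H2+\frac{3W}4\quad\text{with the blocker},\qquad V_1=H+\frac W2\quad\text{without it}.$$
In particular, the competition without $D$ has value $\approx V_0$.

*The Yes case.* Take an optimal first action of Team 2 for the competition without $D$. Let $\beta$ be its probability of selecting the blocker. An idle player earns at least $\beta H/2+W-O(k^{-6})$ against this action. Optimality therefore gives
$$\beta H/2\le H/2-W/4+O(k^{-6}).$$
Against the same action, starting with $D$ earns, up to $O(k^{-6})$,
$$-\frac{H-\tau}2+V_0+\beta\Big(\frac H2-\frac W4\Big)\ \le\ V_0+\frac{\tau-W}2+O(k^{-6}).$$
Since $\tau-W=-f$, this is strictly below the value without $D$. Starting with an ordinary player earns exactly what it earns without $D$. Hence the gain is zero.

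*The No case.* Team 1 starts with $D$ with probability $1/2$, and otherwise uses $\pi$. Up to $O(k^{-6})$, it earns at least $V_0+(\tau-W)/4$ against the blocker, and at least $V_0+\tau/4-W/8$ against any other column. Both numbers are at least $V_0+f/4$. Hence the gain is positive. ∎

## 6 Conclusions

Without redundant players, a team competition is solved by uniformly random play. With one redundant player, approximating its value to inverse-polynomial accuracy is PSPACE-complete. Under majority rule, this holds even if that player can never win a match. For expected wins and unrestricted team sizes, deciding whether a dominated player has any use is also PSPACE-hard.

Three questions remain open.

1. Can the value under majority rule be approximated within every fixed additive error in polynomial time?
2. Do Theorems 1 and 2 have analogues in which every entry of $P$ is $0$ or $1$?
3. How hard is it to decide whether the gain is exactly zero when there is only one redundant player?
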